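\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=(\roman*),noitemsep}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\F}{\bar{F}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The DGMRD Class of Distributions in Nonlinear Demand Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leonardos and Melolidakis proved that a seller facing the linear demand $(\alpha-p)_+$ has a unique optimal price if the random demand level $\alpha$ has strictly \emph{decreasing generalized mean residual demand} (DGMRD) and finite second moment. They left nonlinear demand open. We extend their theorem to every demand function whose derivative in the demand level is non-decreasing in that level and jointly log-concave in log price and log level. For such functions, DGMRD makes the elasticity of expected demand non-decreasing. Under strict DGMRD and a necessary non-degeneracy condition, there is at most one optimal price, and there is one exactly when the expected consumer surplus at price zero is finite. For $(\alpha-p)_+^k$ with $k>1$, weak DGMRD and a finite moment of order $k+1$ suffice. For smooth homogeneous demand with a choke price and a single non-degenerate revenue peak, we give a necessary and sufficient condition for the optimal price of bounded, strictly DGMRD beliefs to be both unique and monotone in the mean residual demand function. Finally, we show that uniqueness can fail for every smooth, strictly increasing, concave and nonlinear function of $(\alpha-p)_+$, including all powers $0<k<1$.
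\end{abstract}

\section{Introduction}\label{intro}

\subsection{Problem Formulation and Motivation}
A monopolist often has to post a price before learning how large the market is. If $D(p\mid x)$ is the quantity sold at price $p$ when the demand level is $x$, and the level is a random variable $\alpha$, she maximizes
\begin{equation}\label{revenue}
R(p)=pQ(p),\qquad Q(p):=\ex D(p\mid\alpha),\qquad p>0 .
\end{equation}
Averaging over $\alpha$ can create several optimal prices even if each realized revenue curve has a single peak. One therefore looks for conditions on the law of $\alpha$ that rule this out. For a buyer who wants one unit, the standard condition is the \emph{increasing generalized failure rate} (IGFR) property \cite{LP01,La06,Be07}.

For linear demand, $D(p\mid x)=(x-p)_+$, Leonardos and Melolidakis \cite{LM18} use the weaker DGMRD property, which allows gaps in the support and thus separate low and high demand scenarios. Their main result \cite[Theorem 2.3 and Remark 2.4]{LM18} states that strict DGMRD and $\ex\alpha^2<\infty$ yield a unique optimal price, namely the fixed point of the mean residual demand function. The proof rests on an identity specific to the linear model: the elasticity of $Q$ is the reciprocal of the very function that DGMRD assumes to be decreasing. In \cite[Section 5]{LM18}, they observe that the property seems confined to linear demand and pose its use in other models as an open direction. This paper takes up that question.

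\subsection{Model and Results}
A \emph{belief} is a non-negative random variable $\alpha$ with continuous distribution function $F$ and finite mean. Let $\F:=1-F$, let $H\le\infty$ be the upper end of the support, and put $S(x):=\ex(\alpha-x)_+=\int_x^\infty\F(u)\dd u$. The \emph{mean residual demand} (MRD) function and its \emph{generalized} version are
\[
\m(x):=\frac{S(x)}{\F(x)}\quad(0\le x<H),\qquad \ell(x):=\frac{\m(x)}{x}\quad(0<x<H),
\]
with $\m(x):=0$ for $x\ge H$. The belief is \emph{DGMRD} if $\ell$ is non-increasing, and \emph{strictly DGMRD} if $\ell$ is strictly decreasing. Throughout, $D(p\mid x)\ge0$ is continuous and non-increasing in $p>0$, and $Q$ is finite and not identically zero. By dominated convergence, $Q$ is continuous. The expected consumer surplus at price zero is
\[
W:=\int_0^\infty Q(p)\dd p\in(0,\infty].
\]

A non-negative function of positive variables is \emph{geometrically concave} if its logarithm is concave in the logarithms of the variables, with $\log0=-\infty$. We call $D$ \emph{admissible} if
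\begin{equation}\label{admissible}
D(p\mid x)=\int_0^xJ(p,u)\dd u,
\end{equation}
where $J:(0,\infty)^2\to[0,\infty)$ is geometrically concave and non-decreasing in $u$. Linear demand has $J(p,u)=\mathbf 1\{u>p\}$ and $W=\ex\alpha^2/2$.

Our main result, Theorem~\ref{thm:main}, carries the theorem of \cite{LM18} over to all admissible demand functions that are not degenerate in the sense of Section~\ref{sec:main}. The DGMRD hypothesis is unchanged, and the second moment is replaced by $W$. The theorem also covers positive unit costs, and it shows that no weaker hypothesis than DGMRD gives a unimodal revenue for all admissible $D$. For $(x-p)_+^k$ with $k>1$, strict monotonicity of $\ell$ can be dropped (Corollary~\ref{cor:power}).

We then ask how far such an extension can go. Section~\ref{sec:hom} treats smooth homogeneous demand with a choke price and a single non-degenerate revenue peak. Theorem~\ref{thm:hom} identifies exactly those curves for which bounded, strictly DGMRD beliefs have a unique optimal price that is monotone in $\m$. For these curves, the price solves a weighted form of the equation $p=\m(p)$. Section~\ref{sec:sharp} shows that, in the family $x^\sigma(1-p^b/x^a)_+^k$, uniqueness for all $b>0$ and all such beliefs holds if and only if $k\ge1$ and $\sigma\ge\max\{1,a\}$. It also shows that, among smooth, strictly increasing and concave functions of $(x-p)_+$, only the linear ones guarantee uniqueness.

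\subsection{Related Literature}
The DGMRD class and the fact that it contains the IGFR distributions with finite mean go back to \cite{BCR98}. The pricing theory of \cite{LM18} is continued in \cite{LMK}, which treats vertical markets and proves that the optimal price is monotone in the MRD function, and in \cite{LM20}, which treats Cournot competition. Both papers assume linear demand. We are not aware of an earlier pricing theorem for nonlinear demand under DGMRD.

Deriving quasi-concavity of profit from Pr\'ekopa-type inequalities is an idea of Caplin and Nalebuff \cite{CN91}. They impose a concavity condition on the density of types, which excludes gaps in the support. We apply the inequality after passing to the equilibrium distribution of $\alpha$ and using the classical representation of a variable with increasing failure rate (IFR) as a concave function of an exponential one. When $D$ is homogeneous, part (i) of Theorem~\ref{thm:main} is in essence the closure of IFR under convolution \cite{BMP63}, read on a logarithmic scale as in \cite{La06}. A related closure property, for the sum of an IFR variable and one with decreasing mean residual life, is in \cite[Chapter 2]{SS07}.

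Section~\ref{sec:hom} follows the single-crossing approach to comparative statics of \cite{KR56,At02}. Sufficient conditions for preserving the mean residual life order, based on total positivity, are given in \cite{JKP95}. The power demand curves of Section~\ref{sub:power} belong to the constant pass-through family of \cite{BP83}.

\section{Unimodality of the Seller's Revenue Function: Admissible Demand}\label{sec:main}
This section proves Theorem~\ref{thm:main}. We first write the revenue as the integral of a jointly log-concave function. Uniqueness then comes from the equality case of the Pr\'ekopa--Leindler inequality.

For $t<\log H$, let $\Lambda(t):=\log\big(\ex\alpha/S(e^t)\big)$. This is an increasing bijection onto $(0,\infty)$ with $\Lambda'(t)=1/\ell(e^t)$. Hence $\alpha$ is (strictly) DGMRD if and only if $\Lambda$ is (strictly) convex, or equivalently $U:=\Lambda^{-1}$ is (strictly) concave.

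\begin{lemma}\label{lem:rep}
Let $\alpha$ be DGMRD and $D$ admissible. Put
\[
\psi_s(z):=\ex\alpha\cdot e^{s-z}J\big(e^s,e^{U(z)}\big)\quad\text{for } z>0,
\]
and $\psi_s(z):=0$ otherwise. Then $R(e^s)=\int_{\mathbb R}\psi_s(z)\dd z$, and $(s,z)\mapsto\psi_s(z)$ is log-concave on $\mathbb R^2$.
\end{lemma}
\begin{proof}
By Tonelli's theorem, $Q(p)=\int_0^HJ(p,u)\F(u)\dd u$. The substitution $u=e^{U(z)}$ means $S(u)=\ex\alpha\cdot e^{-z}$, so $\F(u)\dd u=\ex\alpha\cdot e^{-z}\dd z$. This gives the formula. The function $\log J(e^s,e^t)$ is concave in $(s,t)$ and non-decreasing in $t$. It therefore stays concave when $t$ is replaced by the concave function $U(z)$.
\end{proof}

We use the following theorem of Pr\'ekopa \cite{Pr71} and Leindler \cite{Le72}. The equality case is due to Dubuc \cite{Du77}; see \cite{BB09} for a quantitative form.

\begin{lemma}\label{lem:PL}
Let $f_0,f,f_1$ be integrable log-concave functions on $\mathbb R$ with $f\big(\frac{y+z}2\big)^2\ge f_0(y)f_1(z)$ for all $y,z$. Then $\big(\int f\big)^2\ge\int f_0\int f_1$. If the three integrals are equal and positive, there is $d\in\mathbb R$ with $f_0(z-d)=f(z)=f_1(z+d)$ for almost every $z$.
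\end{lemma}

By these two lemmas and continuity, $s\mapsto R(e^s)$ is log-concave. In particular, the optimal prices form an interval, possibly empty.

We call $D$ \emph{degenerate} if there is an interval of prices of positive length on which $Q>0$ and on which, for every $x\in(0,H)$, the revenue $pD(p\mid x)$ does not depend on $p$. By log-concavity, all prices in such an interval are optimal, so non-degeneracy is necessary for uniqueness. Let
\[
\chi(p):=\inf\{u>0:J(p,u)>0\}.
\]
Then $D(p\mid x)>0$ if and only if $x>\chi(p)$, so $\chi$ is non-decreasing. If $\chi$ is strictly increasing, as in the linear model, then $D$ is non-degenerate.

\begin{lemma}\label{lem:tie}
Let $\alpha$ be DGMRD, let $D$ be admissible and non-degenerate, and suppose that there is more than one optimal price. Then $\alpha$ is not strictly DGMRD. If moreover every $J(p,\cdot)$ is strictly increasing where it is positive, then $H=\infty$ and there are optimal prices $p_0<p_1$ such that $\ell$ is constant on $(\chi(p_0),\infty)$.
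\end{lemma}
\begin{proof}
By non-degeneracy, there are optimal prices $p_0<p_1$ such that $p_0D(p_0\mid\cdot)$ and $p_1D(p_1\mid\cdot)$ differ on $(0,H)$. The price $\bar p:=\sqrt{p_0p_1}$ is optimal too. Denote the logarithms of these prices by $s_0,s_1,\bar s$. Lemmas~\ref{lem:rep} and~\ref{lem:PL} give a $d$ with
\begin{equation}\label{translate}
\psi_{s_0}(z-d)=\psi_{\bar s}(z)=\psi_{s_1}(z+d)\quad\text{for almost every } z.
\end{equation}
If $d=0$, then $p_0J(p_0,u)=p_1J(p_1,u)$ for almost every $u<H$, contrary to the choice of $p_0,p_1$. So $d\ne0$.

At the three prices we have $Q>0$, hence $\chi<H$. For each of them, $\{\psi_s>0\}$ is a half-line with left endpoint $\Lambda(\log\chi(e^s))$, where $\Lambda(-\infty):=0$. Call these endpoints $z_0\le\bar z\le z_1$. By \eqref{translate}, $z_0=\bar z-d$ and $z_1=\bar z+d$. Thus $d>0$ and $\bar z>0$, so $\chi(\bar p)>0$. Geometric concavity of $J$ gives $\chi(\bar p)^2\le\chi(p_0)\chi(p_1)$. It follows that $z_0>0$ and $2U(\bar z)\le U(\bar z-d)+U(\bar z+d)$. Hence $U$ is not strictly concave, which is the first claim.

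For almost every $z>\bar z$, equation \eqref{translate} and geometric concavity give
\[
0<J\big(\bar p,e^{U(z)}\big)^2=J\big(p_0,e^{U(z-d)}\big)J\big(p_1,e^{U(z+d)}\big)\le J\big(\bar p,e^{(U(z-d)+U(z+d))/2}\big)^2 .
\]
Under the additional hypothesis, this forces $2U(z)\le U(z-d)+U(z+d)$, so the concave function $U$ is affine on $[z-d,z+d]$. Therefore $U$ is affine on $(z_0,\infty)$, which is the second claim.
\end{proof}

We say that $\alpha$ has a \emph{Pareto tail} if $H=\infty$ and $\ell$ is eventually constant.

\begin{theorem}\label{thm:main}
Let $\alpha$ be DGMRD and let $D$ be admissible.
\begin{enumerate}
\item $Q$ is geometrically concave. Thus the price elasticity of expected demand, taken from the right, is non-decreasing on $\{Q>0\}$, and every price of unit elasticity is optimal.
\item Let $D$ be non-degenerate. Suppose either that $\alpha$ is strictly DGMRD, or that $\alpha$ has no Pareto tail and every $J(p,\cdot)$ is strictly increasing where it is positive. Then there is at most one optimal price, and there is one if and only if $W<\infty$.
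\item If $c>0$, $Q(c)>0$ and $R(p)\to0$ as $p\to\infty$, then the profit $(p-c)Q(p)$ has a unique maximizer.
\end{enumerate}
Conversely, if a belief is not DGMRD, there is $b>0$ such that the admissible demand $(x-p^b)_+$ has a revenue function that is not quasi-concave.
\end{theorem}
\begin{proof}
We have shown that $\log R(e^s)=s+\log Q(e^s)$ is concave. The elasticity is minus the derivative of $\log Q(e^s)$, so (i) follows.

Under the hypotheses of (ii), Lemma~\ref{lem:tie} leaves at most one optimal price. Note that $W=\int_{\mathbb R}R(e^s)\dd s$. If $W<\infty$, the continuous log-concave function $R(e^s)$ tends to $0$ at both ends of $\mathbb R$ and attains its maximum. If instead we know that it has a unique maximizer $s^*$, its values at $s^*\pm1$ are strictly smaller than its maximum. By log-concavity it then decays at least exponentially, so $W<\infty$.

In (iii), the profit is continuous on $[c,\infty)$, vanishes at $c$ and at infinity, and is positive just above $c$. Where it is positive, its logarithm $\log(e^s-c)+\log Q(e^s)$ is strictly concave in $s=\log p$.

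For the converse, choose $t_1<t_2<t_3<\log H$ such that $\Lambda(t_2)$ lies strictly above the chord of $\Lambda$ over $[t_1,t_3]$. Let $1/b>0$ be the slope of this chord. At $p=e^{t/b}$, the revenue is $pS(p^b)=\ex\alpha\cdot e^{t/b-\Lambda(t)}$. It takes equal values at $t_1$ and $t_3$ and a smaller value at $t_2$.
\end{proof}

For linear demand, the elasticity is $1/\ell(p)$, and parts (i) and (ii) reduce to the theorem of \cite{LM18}. The next examples show some of the other models that are covered.

\begin{example}[Additive uncertainty]\label{ex:add}
Let $D(p\mid x)=\varphi((x-p^b)_+)$ with $b>0$ and $\varphi(y)=\int_0^y\varphi'$. Suppose that $\varphi'$ is positive, non-decreasing and geometrically concave. Then $J(p,u)=\varphi'(u-p^b)\mathbf 1\{u>p^b\}$. Since $\log(e^t-e^{bs})=t+\log(1-e^{bs-t})$ is concave on $\{t>bs\}$, $D$ is admissible. It is non-degenerate because $\chi(p)=p^b$. This covers $\varphi(y)=y^k$ for $k\ge1$, as well as $y-\log(1+y)$ and $\sqrt{1+y^2}-1$.
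\end{example}

\begin{example}[Random slope]
Let the realized demand be $(\alpha-Bp)_+$, where $B>0$ is independent of $\alpha$ and has a continuous, geometrically concave distribution function $F_B$. For instance, $B$ may be uniform or lognormal. Averaging over $B$ gives \eqref{admissible} with $J(p,u)=F_B(u/p)$, so the averaged demand is admissible.
\end{example}

\subsection{Special Case: Demand with Constant Pass-Through}\label{sub:power}
In the linear model, weak monotonicity of $\ell$ permits a whole interval of optimal prices even when $\ex\alpha^2<\infty$ \cite[Remark 2.4]{LM18}. Raising the demand to any power above one removes this exception.

\begin{corollary}\label{cor:power}
Let $k>1$, $D(p\mid x)=(x-p)_+^k$, and let $\alpha$ be DGMRD with $\ex\alpha^k<\infty$. There is a unique optimal price if and only if $\ex\alpha^{k+1}<\infty$. In that case, it is the only solution in $(0,H)$ of
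\begin{equation}\label{fixedk}
p=\frac{\ex(\alpha-p)_+^k}{k\,\ex(\alpha-p)_+^{k-1}} .
\end{equation}
\end{corollary}
\begin{proof}
Here $W=\ex\alpha^{k+1}/(k+1)$. As in the proof of Theorem~\ref{thm:main}(ii), a unique optimal price forces $W<\infty$, and $W<\infty$ gives at least one optimal price. Suppose that there are several. We have $\chi(p)=p$, and $J(p,u)=k(u-p)_+^{k-1}$ is strictly increasing in $u>p$. By Lemma~\ref{lem:tie}, there are optimal prices $p_0<p_1$ with $\ell$ constant on $(p_0,\infty)$. Then $\F(x)=Cx^{-\gamma}$ for $x\ge p_0$ and some $C,\gamma>0$, so $R(p)$ is proportional to $p^{k+1-\gamma}$ for $p\ge p_0$. Since $R(p_0)=R(p_1)$, we get $\gamma=k+1$ and hence $\ex\alpha^{k+1}=\infty$. Finally, $Q'(p)=-k\ex(\alpha-p)_+^{k-1}$, so \eqref{fixedk} says that the elasticity is one. The last claim follows from Theorem~\ref{thm:main}(i).
\end{proof}

\section{Homogeneous Demand: A Necessary and Sufficient Condition}\label{sec:hom}
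The linear theory has two conclusions: the optimal price is unique \cite{LM18}, and it rises with the MRD function \cite{LMK}. We now determine the homogeneous demand curves that retain both. In this section,
\[
D(p\mid x)=p^{\lambda-1}\kappa(x/p),\qquad\lambda>0,
\]
where $\kappa$ is continuous, zero on $[0,1]$, and positive and $C^3$ on $(1,\infty)$. Thus $x$ is the choke price. Define
\[
G(v):=\lambda\kappa(v)-v\kappa'(v)\quad(v>1),\qquad G(v):=0\quad(0\le v\le1).
\]
For $p\ne x$, the marginal revenue is $\frac{\partial}{\partial p}\big(pD(p\mid x)\big)=p^{\lambda-1}G(x/p)$. We assume that a seller who knows $x$ faces a single non-degenerate revenue peak, at $x/r$. That is, for some $r>1$,
\[
G<0\text{ on }(1,r),\qquad G>0\text{ on }(r,\infty),\qquad G'(r)>0 .
\]
The condition we need is expressed through the continuous positive function
\[
w(v):=\begin{cases}G(v)/(v-r),&1<v<r,\\ G'(r),&v=r,\end{cases}
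\]
which we extend to a continuous function on $(1,\infty)$ by $w(v):=G'(v)$ for $v>r$. When $w$ is non-decreasing, let $\nu$ be the measure on $[1,\infty)$ with $\nu([1,v))=w(v)$ for $v>1$.

\begin{theorem}\label{thm:hom}
Under the assumptions of this section, the following are equivalent.
\begin{enumerate}
\item Every bounded, strictly DGMRD belief $\alpha$ has a unique optimal price $p^*_\alpha$, and $\m_\alpha\le\m_\beta$ implies $p^*_\alpha\le p^*_\beta$ for any two such beliefs.
\item $w$ is non-decreasing on $(1,\infty)$.
\end{enumerate}
In that case, (i) extends to all strictly DGMRD beliefs with $R(p)\to0$ as $p\to\infty$, and the optimal price is the only solution in $(0,H)$ of
\begin{equation}\label{weighted}
p\int(r-t)_+\F(tp)\,\nu(\mathrm dt)=\int\m(tp)\F(tp)\,\nu(\mathrm dt).
\end{equation}
\end{theorem}

For linear demand, $\lambda=r=2$, $G(v)=v-2$ for $v>1$, and $\nu$ is the unit mass at $1$. Equation \eqref{weighted} is then the fixed point equation $p=\m(p)$ of \cite{LM18}.

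\subsection{Sufficiency}
Assume (ii), and put $M_\alpha(p):=\ex G(\alpha/p)$. For all $v\ge0$,
\begin{equation}\label{bounds}
w(r)(v-r)\le G(v)\le\kappa(v).
\end{equation}
The first inequality follows from (ii), and the second holds because $D$ is non-increasing in $p$. These bounds and the continuity of $F$ allow dominated convergence, which shows that $M_\alpha$ is continuous and $R'(p)=p^{\lambda-1}M_\alpha(p)$.

Considering the cases $v\le r$ and $v>r$ separately, one checks that
\[
G(v)=\int\big(v-\max\{t,r\}\big)\mathbf 1\{v>t\}\,\nu(\mathrm dt).
\]
The integrand is non-negative for $t\ge r$ and bounded below for $t<r$, and $\nu([1,r))=w(r)$ is finite. Fubini's theorem therefore gives
\begin{equation}\label{mixture}
pM_\alpha(p)=\int T_\alpha(tp,rp)\,\nu(\mathrm dt),\qquad T_\alpha(x,q):=S_\alpha(x)-(q-x)_+\F_\alpha(x).
\end{equation}
In particular, \eqref{weighted} is the equation $M_\alpha(p)=0$.

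\begin{lemma}\label{lem:compare}
Assume (ii). If $\m_\alpha\le\m_\beta$ and $0<p<H_\alpha/r$, there is $c>0$ with $M_\beta(p)\ge cM_\alpha(p)$. The inequality is strict if $\m_\alpha<\m_\beta$ on $(0,H_\alpha)$.
\end{lemma}
\begin{proof}
We have $H_\alpha\le H_\beta$. The ratio $\rho:=S_\beta/S_\alpha$ is positive and non-decreasing on $[0,H_\alpha)$, because $(\log\rho)'=1/\m_\alpha-1/\m_\beta$. Put $q:=rp$. For $x<H_\alpha$,
\begin{equation}\label{Tcompare}
T_\beta(x,q)=S_\beta(x)\Big(1-\frac{(q-x)_+}{\m_\beta(x)}\Big)\ge S_\beta(x)\Big(1-\frac{(q-x)_+}{\m_\alpha(x)}\Big)=\rho(x)T_\alpha(x,q).
\end{equation}
Let $x_0:=\inf\{x\ge0:x+\m_\alpha(x)\ge q\}$, so that $x_0\le q<H_\alpha$. Since $x+\m_\alpha(x)=\ex(\alpha\mid\alpha>x)$ is non-decreasing, $T_\alpha(x,q)$ is negative for $x<x_0$ and non-negative for $x>x_0$. With $c:=\rho(x_0)$, it follows that $T_\beta(x,q)\ge cT_\alpha(x,q)$ for $x<H_\alpha$. This also holds for $x\ge H_\alpha$, where $T_\beta(x,q)=S_\beta(x)\ge0=T_\alpha(x,q)$. Now integrate as in \eqref{mixture}. If $\m_\alpha<\m_\beta$ on $(0,H_\alpha)$, then \eqref{Tcompare} is strict for $0<x<q$. As $\nu([1,r))>0$, the integrated inequality is strict too.
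\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hom}: (ii) implies (i) and the final assertion]
Let $\alpha$ be strictly DGMRD with $R(p)\to0$ at infinity. This includes the bounded case, where $R=0$ on $[H,\infty)$. Write $M=M_\alpha$. For $H/r\le p<H$, we have $\alpha/p\le r$ almost surely and $1<\alpha/p<r$ with positive probability, so $M(p)<0$.

Next let $p_1<p_2<H/r$. The MRD function of $\alpha/p_i$ is $x\ell(p_ix)$, so $\m_{\alpha/p_2}<\m_{\alpha/p_1}$ on $(0,H/p_2)$. Apply Lemma~\ref{lem:compare} to these two beliefs at price $1$. It gives $M(p_1)>cM(p_2)$ for some $c>0$. Together with the previous paragraph, this shows that
\[
M(p_2)\ge0\ \Longrightarrow\ M(p_1)>0\qquad\text{whenever }0<p_1<p_2<H .
\]
By \eqref{bounds}, $M>0$ on $(0,\ex\alpha/r)$. Since $R\to0$, $M$ is negative somewhere in $(0,H)$. Hence $M$ has exactly one zero $p_\alpha^*$ in $(0,H)$, and it is positive before and negative after that zero. So $p^*_\alpha$ is the unique optimal price, and $p_\alpha^*<H/r$.

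If $\beta$ is another such belief with $\m_\alpha\le\m_\beta$, Lemma~\ref{lem:compare} gives $M_\beta(p^*_\alpha)\ge0$. Since $p^*_\alpha<H_\beta$, this implies $p^*_\alpha\le p^*_\beta$.
\end{proof}

\subsection{Necessity}
The beliefs used here and in Section~\ref{sec:sharp} have piecewise continuous densities. With hazard rate $h:=F'/\F$, we have $\m'=h\m-1$ between the break points. Hence
\begin{equation}\label{criterion}
\ell'(x)<0\iff h(x)<\frac1x+\frac1{\m(x)} .
\end{equation}
This holds wherever $xh(x)\le1$, in particular on gaps of the support. It also holds on a uniform block at the top of the support, where $\m(x)=(H-x)/2$.

\begin{proof}[Proof of Theorem~\ref{thm:hom}: (i) implies (ii)]
Let $\alpha_\delta,\beta_\delta$ be strictly DGMRD beliefs with $\m_{\alpha_\delta}\le\m_{\beta_\delta}$. Suppose that they are supported in a fixed compact subset of $(1,\infty)$ and converge in distribution to $r$ as $\delta\to0$. Let $p_\delta$ be the optimal price for $\alpha_\delta$. We claim that
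\begin{equation}\label{test}
p_\delta\to1\qquad\text{and}\qquad\ex G(\beta_\delta/p_\delta)\ge\ex G(\alpha_\delta/p_\delta)\quad\text{for small }\delta .
\end{equation}
To see this, put $\omega(v):=v^{-\lambda}\kappa(v)$, so that $R(p)=\ex[\alpha^\lambda\omega(\alpha/p)]$ and $\omega'(v)=-v^{-\lambda-1}G(v)$ for $v>1$. Thus $\omega$ increases strictly on $[1,r]$ and decreases strictly afterwards, and $\omega(e^t)$ is bounded and uniformly continuous in $t$. Both revenue functions therefore converge uniformly to $r^\lambda\omega(r/p)$, and both optimal prices tend to $1$. On a small fixed interval around $1$, the derivative of $p\mapsto\ex G(\beta_\delta/p)$ converges uniformly to $-rp^{-2}G'(r/p)<0$. So for small $\delta$ this function is decreasing there, and it vanishes at $p^*_{\beta_\delta}$. By (i), $p_\delta\le p^*_{\beta_\delta}$. Hence $\ex G(\beta_\delta/p_\delta)\ge0=\ex G(\alpha_\delta/p_\delta)$, which proves \eqref{test}.

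\emph{Monotonicity on $(1,r)$.} Fix $1<x_1<x_2<r$. For $i=1,2$, let $X_i$ have mass $\delta^2/(r-x_i)$ uniformly on $[x_i-\delta,x_i+\delta]$ and the remaining mass uniformly on $[r-\delta,r+\delta]$. The density on the lower block is $O(\delta)$, so both beliefs are strictly DGMRD for small $\delta$, by \eqref{criterion}. Both have mean $r-\delta^2$. Moreover, $\ex(X_2\mid X_2>x)\le\ex(X_1\mid X_1>x)$ for all $x<r+\delta$. Indeed, for $x\le x_2-\delta$ the left side is the common mean, for $x_2-\delta\le x\le r-\delta$ the right side is $r$ and the left side is at most $r$, and for larger $x$ the two sides agree. So $\m_{X_2}\le\m_{X_1}$.

Let $A_\delta(y)$ be the average of $G(\cdot/p_\delta)$ over $[y-\delta,y+\delta]$. Then \eqref{test}, with $\alpha_\delta=X_2$ and $\beta_\delta=X_1$, reads
\[
\frac{A_\delta(x_1)-A_\delta(r)}{r-x_1}\ge\frac{A_\delta(x_2)-A_\delta(r)}{r-x_2}.
\]
Letting $\delta\to0$ gives $w(x_1)\le w(x_2)$.

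\emph{Monotonicity on $(r,\infty)$.} Suppose that $G''(y)<0$ for some $y>r$. Let $Z$ be standard exponential and $0<\theta<\delta<y-r$. Define $Y_\theta:=r+\delta Z$ if this value is at most $y-\delta$, and otherwise draw $Y_\theta$ uniformly from $[y-\theta,y+\theta]$. The replacement preserves the conditional mean $y$ above $y-\delta$. The MRD function of $Y_\theta$ is therefore $r+\delta-x$ on $[0,r]$, the constant $\delta$ on $[r,y-\delta]$, and
\[
\max\{y-x,\ (y+\theta-x)/2,\ 0\}\quad\text{for }x\ge y-\delta .
\]
It is non-increasing in $x$, so $Y_\theta$ is strictly DGMRD, and it is non-decreasing in $\theta$. Apply \eqref{test} to $\alpha_\delta=Y_{\delta/4}$ and $\beta_\delta=Y_{\delta/2}$. It says that the average of $G(\cdot/p_\delta)$ over $[y-\delta/2,y+\delta/2]$ is at least its average over $[y-\delta/4,y+\delta/4]$. For small $\delta$, this contradicts the strict concavity of $G$ near $y$. Hence $G''\ge0$ on $(r,\infty)$. As $w$ is continuous at $r$, (ii) follows.
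\end{proof}

\begin{example}[Beyond admissibility]\label{ex:beyond}
Let $D(p\mid x)=x^{7/4}(1-p^2/x^2)_+$. Then $\lambda=11/4$, $G(v)=v^{7/4}-3v^{-1/4}$ for $v>1$, and $r=\sqrt3$. Since $G''(v)=(21v^2-15)/(16v^{9/4})>0$ on $(1,\infty)$, the function $w$ is increasing and Theorem~\ref{thm:hom} applies. By Theorem~\ref{thm:family} below, this demand is not admissible.
\end{example}

\section{Sharpness of the Conditions on the Demand Function}\label{sec:sharp}
We now exhibit demand functions for which DGMRD does not give uniqueness. All counterexamples are bounded and strictly DGMRD, so they satisfy the distributional hypotheses of \cite{LM18}. They have two \emph{global} optima, which we obtain from the following observation.

\begin{lemma}\label{lem:two}
Let $\Phi$ be continuous on $[\theta_1,\theta_2]\times K$, where $K$ is a compact interval. Suppose that $s_0\in K$ maximizes $\Phi(\theta,\cdot)$ for no $\theta$, that $\Phi(\theta_1,\cdot)$ has a maximizer below $s_0$, and that $\Phi(\theta_2,\cdot)$ has one above $s_0$. Then some $\Phi(\theta,\cdot)$ has at least two maximizers.
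\end{lemma}
\begin{proof}
The function $\max_{s\le s_0}\Phi(\theta,s)-\max_{s\ge s_0}\Phi(\theta,s)$ is continuous in $\theta$, non-negative at $\theta_1$ and non-positive at $\theta_2$. At a zero, there is a maximizer on each side of $s_0$, and neither equals $s_0$.
\end{proof}

\subsection{A Family in Which Admissibility Is Necessary}
\begin{theorem}\label{thm:family}
Fix $\sigma,a,k>0$ and let $D_b(p\mid x):=x^\sigma(1-p^b/x^a)_+^k$ for $b>0$. The following are equivalent.
\begin{enumerate}
\item For every $b>0$, every bounded, strictly DGMRD belief has a unique optimal price under $D_b$.
\item $k\ge1$ and $\sigma\ge\max\{1,a\}$.
\item $D_b$ is admissible for one, or equivalently for every, $b>0$.
\end{enumerate}
\end{theorem}
Linear demand has $\sigma=a=k=1$, where the three inequalities in (ii) are all tight.

\begin{proof}
Admissibility is unaffected by replacing $p$ with a positive power of $p$, so it does not depend on $b$. If (iii) holds, then $\chi(p)=p^{b/a}$ is strictly increasing and $W<\infty$ for bounded beliefs. Theorem~\ref{thm:main}(ii) then gives (i).

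Assume (ii), and put $\gamma:=ak/\sigma-1\in(-1,k-1]$ and $y:=b\log p-a\log u$. We may take $J=0$ for $y\ge0$, and for $y<0$,
\[
J(p,u)=\sigma u^{\sigma-1}e^{j(y)},\qquad j(y):=(k-1)\log(1-e^y)+\log(1+\gamma e^y).
\]
We have
\[
j''(y)=e^y\Big[\frac{\gamma}{(1+\gamma e^y)^2}-\frac{k-1}{(1-e^y)^2}\Big]\le0 .
\]
This is clear for $\gamma\le0$. For $\gamma>0$, it follows from $\gamma\le k-1$ and $1+\gamma e^y>1-e^y$. Since $j'(-\infty)=0$, the function $j$ is concave and non-increasing. Together with $\sigma\ge1$, this proves (iii).

Finally assume (i). For a bounded, strictly DGMRD belief, let
\[
N(s):=\ex\big[\alpha^\sigma(1-e^{as}\alpha^{-a})_+^k\big].
\]
With $p^b=e^{as}$ and $\theta=a/b$, the revenue is $e^{\theta s}N(s)$. The function $N$ is continuous, bounded, strictly decreasing on $(-\infty,\log H]$, and zero afterwards.

We claim that $N$ is log-concave. If every $s_0<\log H$ maximizes $e^{\theta s}N(s)$ for some $\theta>0$, then $\log N$ has a supporting line from above at every such point and is concave. Otherwise, fix an $s_0<\log H$ that is never a maximizer. For small $\theta$, all maximizers lie below $s_0$, because $N$ is strictly decreasing and vanishes beyond $\log H$. For large $\theta$, they lie above $s_0$, because $N$ is bounded. For $\theta$ in a compact subset of $(0,\infty)$, they stay in a compact interval. Lemma~\ref{lem:two} then contradicts (i). This proves the claim, and we now apply it to three test beliefs.

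Let $\alpha_y$, $y\ge3$, have mass $1/4$ uniformly on $[1,2]$ and mass $3/4$ uniformly on $[y,y+1]$. On $[1,2]$ we have $xh(x)\le2/3$, so $\alpha_y$ is strictly DGMRD by \eqref{criterion}. Write $N=N_0+N_y$ for the contributions of the two blocks. Then $N_0(0)>0$ and $N_0=0$ on $[\log2,\infty)$.

\emph{The case $k<1$ is impossible.} Take $y=3$. The function $N_3$ is smooth and positive near $\log2$, while $N_0(\log2-\delta)\sim C\delta^{k+1}$ as $\delta\downarrow0$, with $C>0$. The symmetric second difference of $\log N$ at $\log2$ with step $\delta$ is thus $C'\delta^{k+1}(1+o(1))+O(\delta^2)$, with $C'>0$. It is positive for small $\delta$ if $k<1$.

\emph{The case $\sigma<a$ is impossible.} For fixed $s$ and $y\to\infty$, we have $N_y(s)=C_y+O(y^{\sigma-a})$, where $C_y:=\frac34\int_y^{y+1}x^\sigma\dd x\ge\frac34$. If $\sigma<a$, then for large $y$,
\[
N(0)N(\log4)-N(\log2)^2=C_y\big(N_0(0)+o(1)\big)+o(1)>0 .
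\]

\emph{The case $\sigma<1$ is impossible.} Take the belief with density $x^{-2}$ on $[1,y]$ and the remaining mass $1/y$ uniformly on $[y^{1/\sigma},y^{1/\sigma}+1]$. On $[1,y]$ we have $xh(x)=1$, so it is strictly DGMRD. As $y\to\infty$, the functions $N$ converge pointwise to
\[
1+\int_1^\infty x^{\sigma-2}(1-e^{as}x^{-a})_+^k\dd x .
\]
This limit is finite, log-concave, non-constant and at least $1$. But a concave function on $\mathbb R$ that is bounded below is constant.
\end{proof}

\subsection{Concave Additive Demand}
The counterexamples above are free to choose the exponent $b$. In the additive model we can keep $b=1$, and an arbitrarily small amount of concavity already destroys uniqueness.

\begin{theorem}\label{thm:concave}
Let $\varphi$ be continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $\varphi(0)=0$, $\varphi'>0$ and $\varphi''\le0$. If $\varphi$ is not linear, there is a bounded, strictly DGMRD belief with at least two optimal prices under $D(p\mid x)=\varphi((x-p)_+)$.
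\end{theorem}
\begin{proof}
As $z\to\infty$, the difference $\varphi'(0+)-\varphi'(z)$ has a positive, possibly infinite, limit. Also $\liminf_{z\to\infty}z|\varphi''(z)|=0$, because $\varphi''$ is integrable at infinity. So we can fix $z>0$ and a finite $A$ with
\[
\varphi'(z)+z|\varphi''(z)|<A<\varphi'(0+).
\]
Put $p_0:=\varphi(z)/\varphi'(z)$ and $y_0:=p_0+z$. By concavity, $p_0\ge z$.

The deterministic revenue $R_y(p):=p\varphi((y-p)_+)$ is strictly concave on $(0,y)$. Its maximizer $\pi(y)$ solves $p=(\varphi/\varphi')(y-p)$. Since $\varphi/\varphi'$ is strictly increasing, so is $\pi$, and $\pi(y_0)=p_0$. Moreover,
\[
p_0\Big(\frac1{p_0}+\frac1z\Big)A>\Big(1+\frac{p_0}z\Big)\varphi'(z)+(z+p_0)|\varphi''(z)|\ge2\varphi'(z)+p_0|\varphi''(z)|=-R_{y_0}''(p_0).
\]
We can therefore choose $h_0>0$ and $\eta\in(0,z)$ such that, whenever $|y-y_0|\le\eta$,
\begin{equation}\label{choice}
h_0<\frac1{p_0}+\frac1{y-p_0}\qquad\text{and}\qquad p_0h_0A+R_y''(p_0)>0 .
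\end{equation}

For such $y$, consider the belief with density $h_0$ on $[p_0-\delta,p_0+\delta]$ and the remaining mass uniformly on $[y,y+\delta]$. All limits below are for $\delta\to0$ and are uniform in $y$. On the lower block, the hazard rate tends to $h_0$ and the MRD function tends to $y-p_0$. By \eqref{criterion} and \eqref{choice}, the belief is strictly DGMRD for small $\delta$.

For $|p-p_0|<\delta$, the lower block contributes $h_0p\int_0^{p_0+\delta-p}\varphi(u)\dd u$ to $R(p)$. Hence
\[
R''(p_0)=h_0\big(p_0\varphi'(\delta)-2\varphi(\delta)\big)+R_y''(p_0)+o(1).
\]
Since $\varphi'(\delta)>A$ for small $\delta$, this is positive by \eqref{choice}. So $p_0$ is optimal for no $y$. On the other hand, $R\to R_y$ uniformly in $p$, and $\pi(y_0-\eta)<p_0<\pi(y_0+\eta)$. For small $\delta$, the optimal prices thus lie below $p_0$ when $y=y_0-\eta$ and above $p_0$ when $y=y_0+\eta$. Fix such a $\delta$ and apply Lemma~\ref{lem:two} with parameter $y$ and $K=[0,y_0+\eta+\delta]$.
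\end{proof}

Combining this with Example~\ref{ex:add}, the demand $(x-p)_+^k$, $k>0$, gives a unique optimal price for all bounded, strictly DGMRD beliefs if and only if $k\ge1$.

\section{Discussion: Summary, Limitations \& Directions for Future Work}\label{sec:discussion}
The DGMRD property is not tied to linear demand. It is exactly the condition on the belief that makes revenue quasi-concave for all admissible demand functions. With strict monotonicity and non-degeneracy, the uniqueness theorem of \cite{LM18} holds throughout this class, and its second moment condition becomes finiteness of the expected surplus. Among the powers $(x-p)_+^k$, the linear model is the boundary case.

Two limitations remain. First, admissibility is sufficient for our conclusions but not necessary for an individual demand curve, as Example~\ref{ex:beyond} shows. Second, the exact results have a restricted scope. Theorem~\ref{thm:hom} concerns homogeneous demand and characterizes uniqueness together with monotonicity in the MRD function. Theorem~\ref{thm:family} concerns one parametric family and requires uniqueness for every exponent $b$. We have not characterized all demand functions for which strict DGMRD gives uniqueness alone. A natural next case is $\varphi((x-p)_+)$ with $\varphi$ convex and $\varphi'$ not geometrically concave.

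\end{document}
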